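# The parameter variety of a generic self-limited Lotka–Volterra model determined by a single time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we determine all the $N$-species Lotka–Volterra models that reproduce the exact time series of one species in an $N$-species community. The true model has growth and self-limitation terms, and its parameters lie outside a proper algebraic subset. Its interaction graph is arbitrary, provided that every species influences the observed one, directly or indirectly. The result holds for every solution in which all species are present and no autonomous group of species is at rest. No model with fewer species fits the data. The $N$-species models that fit, whatever their graphs and parameters, arise by relabelling and rescaling the hidden species and by shifting those that are influenced by no other species. For a strongly connected graph with $N\ge2$ and algebraically independent parameters, the output may be any non-constant rational function of the state, and this function need not be known. The results extend to a class of models with higher-order interactions. The proofs rest on a classification of invariant algebraic varieties.

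*Keywords:* unidentifiable model, parameter variety, Lotka–Volterra model, hidden species, invariant algebraic variety.

## 1. Introduction

In this study, we ask how much of an ecological community is determined by the time series of one of its members. Several parameter vectors may fit the same data and support contradictory interpretations. Komatsu and Yaguchi [9] proposed to examine the whole set of these vectors, which they named the parameter variety, and to compute it by eliminating the hidden variables. Their motivating example is the competition model

$$
\dot x_1=a_1x_1\Big(1-\frac{x_1+a_3x_2}{a_2}\Big),\qquad 
\dot x_2=a_4x_2\Big(1-\frac{x_2+a_6x_1}{a_5}\Big),\qquad y=x_1. \tag{1.1}
$$

A change in the unit of $x_2$ changes the parameters and preserves $y$. More serious ambiguities can also occur. For the value $a=(1,0.5,5,1,0.2,2.4)$ used in [9], the model is

$$
\dot x_1=x_1(1-2x_1-10x_2),\qquad \dot x_2=x_2(1-12x_1-5x_2),
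$$

and the substitution $z_2=x_2-2x_1$ turns it into

$$
\dot x_1=x_1(1-22x_1-10z_2),\qquad \dot z_2=z_2(1-12x_1-5z_2).
$$

The first model is bistable, whereas in the second the hidden species excludes the observed one. Yet they have positive solutions with the same output whenever $x_2(0)>2x_1(0)>0$. For the initial state $(1,2)$ used in [9], we even have $z_2\equiv0$, so one species explains the data. We wish to know whether such phenomena are exceptional, or whether they become typical when many species are hidden.

Two kinds of earlier work bear on this question.

* Algorithms based on differential algebra decide the identifiability of a given model, usually for generic initial states [3, 6, 10]. They treat one size and one graph at a time. For Lotka–Volterra models, identifiability from the relative abundances of the species is studied in [11].
* General theorems describe generic dynamical systems. Takens' theorem [13] reconstructs the state from a generic output, up to a smooth change of coordinates. Generic polynomial vector fields containing all monomials up to a degree at least two have no non-trivial invariant varieties [2, 8] and are strongly minimal [7]. These results do not apply to Lotka–Volterra models, which are sparse and have invariant hyperplanes. Algebraic relations between solutions of two-species Lotka–Volterra systems are studied in [4, 5].

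To our knowledge, the parameter variety has not been described for an arbitrary number of hidden species. We consider models with growth and self-limitation terms, and solutions in which all species are present and no autonomous group is at rest. We prove the following.

1. Suppose that every species has a directed path to the observed one. Outside a proper algebraic subset of parameters, **every** such solution determines the least number of species needed to reproduce its output. Within that size, it determines the graph and the parameters up to three explicit operations.
2. Suppose that the graph is strongly connected, $N\ge2$, and the parameters are algebraically independent. Then the same holds for every non-constant rational output, even if the output function is unknown.
3. For real models with pairwise interactions in the setting of item 1, exact samples at almost any $(N+1)^2$ times suffice. No derivatives have to be measured.

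Only the true parameters are assumed to be generic. Those of a competing model are arbitrary, so no feasible model of the given size is overlooked. The example above shows that an exceptional set is necessary.

**Remark 1.1.** Several ideas in the proofs have earlier sources. Locating an equilibrium on an invariant variety and linearizing there follows [2]; see also [7]. Detecting the splitting of a complex separatrix by a residue goes back to Ziglin [16], and the use of irrational exponents at a pole to Kovalevskaya and Yoshida [14]. The sampling argument is Sontag's [12]. We combine these ideas with a weak-coupling argument that works for every graph.

Section 2 gives the definitions. Section 3 presents the resulting method for enumerating the parameter variety, and Section 4 applies it to community models. These sections can be read without Section 5, which contains the main theorems and their proofs.

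## 2. Definitions

A *Lotka–Volterra model of order $d\ge1$* with $N$ species is a system

$$
\dot x_i=f_i(x)=x_i\,p_i(x),\qquad p_i=\sum_{m\in S_i}a_{i,m}\,m(x),\qquad i=1,\dots,N, \tag{2.1}
$$

where $S_i$ is a set of monomials of degree at most $d$ and $a=(a_{i,m})\in\mathbb C^n$. For $d=1$, we write $p_i=r_i+\sum_jA_{ij}x_j$. In the *full model*, each $S_i$ contains all monomials of degree at most $d$.

The *interaction graph* has an edge $j\to i$, $j\ne i$, when $x_j$ occurs in a monomial of $S_i$. A set $C$ of species is *autonomous* if no edge enters it from outside. A *source* is a species with no incoming edge. We put $\mathbb T^N=(\mathbb C\setminus\{0\})^N$.

**Definition 2.1.** The model is *admissible* if $1,x_i,x_i^d\in S_i$ for every $i$, and $x_j^d\in S_i$ for every edge $j\to i$.

For $d=1$, this only requires $r_i$ and $A_{ii}$ to be among the parameters. For any $d$ and any graph, an admissible model is obtained by letting $p_i$ be the general polynomial of degree $d$ in $x_i$ and the species pointing to $i$.

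**Definition 2.2.** The vector $a$ is *generic* if its entries are algebraically independent over $\mathbb Q$.

Almost every real parameter vector is generic. Corollary 5.1 replaces this condition by a single polynomial inequality.

**Definition 2.3.** A solution on $[T_0,T_1]$, $T_0<T_1$, is *active* if $x(T_0)\in\mathbb T^N$ and there is no non-empty autonomous set $C$ with $p_i(x(T_0))=0$ for all $i\in C$.

For a strongly connected graph, every solution in $\mathbb T^N$ other than an equilibrium is active. The data are $y(t)=g(x(t))$, obtained under one of two observation schemes.

* **(I)** $g=x_1$, and every species has a directed path to species 1.
* **(II)** $g$ is a non-constant rational function, $N\ge2$, and the graph is strongly connected.

Whenever a rational function is evaluated along a solution, its denominator is understood not to vanish identically there.

**Definition 2.4.** Under scheme (I), the *parameter variety* is the set of complex parameter vectors of the full $N$-species model of order $d$ for which some solution $z(t)$ satisfies $z_1(t)=y(t)$ on $[T_0,T_1]$.

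This is the notion of [9] with the whole curve as data. Using the full model means that the graph is also treated as unknown.

**Definition 2.5.** An *elementary substitution* is a map $z=\psi(x)$ of the form

$$
z_{\pi(i)}=s_i(x_i-\theta_i),\qquad i=1,\dots,N, \tag{2.2}
$$

where $\pi$ is a permutation and $s_i\ne0$. If $i$ is a source, $\theta_i$ is a root of the univariate polynomial $f_i$. Otherwise, $\theta_i=0$.

Since $x_i-\theta_i$ divides $f_i$, an elementary substitution transforms (2.1) into another Lotka–Volterra model of order $d$.

## 3. Proposed method

The following procedure obtains the whole parameter variety from one generic admissible model that fits the data. It requires no elimination. Its exhaustiveness is the content of Theorem 5.2.

**Algorithm 3.1.** Enumeration of the parameter variety.

*Input:* an admissible model with generic parameters and an active solution that produces $y$ under scheme (I).

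*Step 1.* For each source $i\ne1$, compute the roots of $f_i$.

*Step 2.* Form all elementary substitutions with $z_1=x_1$.

*Step 3.* Rewrite (2.1) in the variables $z$ and return the coefficients.

For $d=1$, the output is explicit. Up to relabelling,

$$
A'_{ij}=\frac{A_{ij}}{s_j},\qquad 
r_i'=\begin{cases}r_i+\sum_jA_{ij}\theta_j,&\theta_i=0,\\ -r_i,&\theta_i=-r_i/A_{ii}.\end{cases} \tag{3.1}
$$

**Remark 3.1.** For an admissible model with generic $a$, any solution with non-constant $x_1$ reduces to this setting. First delete the absent species, and then those without a path to species 1. Let $C$ be the union of the autonomous sets that are at rest, and substitute their constant values $q_C$. The remaining model is admissible, and its solution is active.

Its parameters are again generic. Indeed, the $|C|$ equations $p_i(q_C)=0$, $i\in C$, are independent linear conditions on the parameters of $C$, so a count of transcendence degrees shows that $q_C$ is algebraic over these parameters. The new coefficients are non-zero linear forms over $\mathbb Q(q_C)$ in disjoint groups of the other parameters. The theorems therefore apply to the part of the community that moves and influences species 1.

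## 4. Application of the proposed method to community models

Throughout this section, $d=1$, the true model is admissible with generic parameters, and its solution is active.

### 4.1 The competition model

Model (1.1) has no source. In its original coordinates, the feasible parameters are exactly

$$
(a_1,\ a_2,\ a_3/s,\ a_4,\ sa_5,\ sa_6),\qquad s\ne0.
$$

Thus the data cannot decide whether $a_3<a_6$, as observed in [9]. They do determine $a_3a_6$, which compares competition between the species with competition within them.

### 4.2 Analysis of the varieties for larger communities

Suppose that no hidden species is a source, and that both the true and the fitted abundances are positive. Then $s_j>0$ in (3.1). Up to the labels of the hidden species, one time series therefore determines the interaction graph, all growth rates, the signs of all interactions and all ratios $A_{ij}/A_{jj}$. All such fitted $N$-species models have linearly equivalent phase portraits in the positive orthant.

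A hidden source produces a further ambiguity. Its abundance can be replaced by its deviation from carrying capacity. This reverses its growth rate and changes those of the species it influences. If all growth rates are known to be positive, these additional models are excluded.

Finally, suppose that the graph is strongly connected, $N\ge2$, and only the relative abundance $y=x_1/\sum_ix_i$ is measured. By Theorem 5.2, the identity $z_1/\sum_iz_i=x_1/\sum_ix_i$ holds between rational functions of $x$. It forces all the $s_i$ to be equal. Thus one relative abundance determines the $N$-species model up to labels and one common unit.

## 5. Theoretical aspects of the proposed method

Throughout this section, (2.1) is admissible.

### 5.1 Mathematical formulations

Let $D=\sum_if_i\,\partial/\partial x_i$. We continue solutions along paths in the complex time plane. A closed set is *invariant* if it contains all continuations of the solutions starting in it. For an algebraic set, this is equivalent to stability of its ideal under $D$. Irreducible components of invariant algebraic sets are invariant, and the Zariski closure of a solution is irreducible and invariant.

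The *doubled model* on $\mathbb C^{2N}$ consists of two copies of (2.1) with the same parameters. Let $\bar p_i$ be the homogeneous part of $p_i$ of degree $d$, and put $\bar f_i=x_i\bar p_i$.

**Lemma 5.1.** Let $a$ be generic. If $a$ satisfies $k$ linear equations, possibly inhomogeneous, with independent linear parts and coefficients in a field $E\subset\mathbb C$, then $\operatorname{trdeg}_{\mathbb Q}E\ge k$. Moreover:

1. $\bar f(\eta)\ne0$ for every $\eta\in\mathbb C^N\setminus\{0\}$.
2. If every species has a path to species 1, distinct equilibria in $\mathbb T^N$ have distinct first coordinates.

*Proof.* The first assertion follows from $n\le\operatorname{trdeg}E(a)\le\operatorname{trdeg}E+n-k$.

Suppose that $\bar f(\eta)=0$ with $\eta\neq0$. Let $I$ be the support of $\eta$, and scale one entry to 1. The equations $\bar p_i(\eta)=0$, $i\in I$, are independent because $x_i^d\in S_i$. But $\mathbb Q(\eta)$ has transcendence degree at most $|I|-1$. This proves item 1.

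Suppose that $q\ne q'$ are equilibria in $\mathbb T^N$ with $q_1=q_1'$. Put $I=\{l:q_l\ne q_l'\}$ and $E=\mathbb Q(q,q')$, so that $\operatorname{trdeg}E\le N+|I|$. The equations $p_l(q)=0$ for all $l$ and $p_l(q')=0$ for $l\in I$ are independent, since $1,x_l\in S_l$. There are $N+|I|$ of them.

Choose an edge $j\to i$ with $j\in I$ and $i\notin I$. If $q_j^d=(q_j')^d$, then $\operatorname{trdeg}E<N+|I|$. Otherwise, $p_i(q')=0$ is one more independent equation, since $x_j^d\in S_i$. Both cases contradict the first assertion. ∎

We shall perturb the uncoupled *reference model*

$$
\dot x_i=\rho_ix_i(1-x_i^d),\qquad \rho_i>0. \tag{5.1}
$$

Its non-zero components are given by

$$
w_i:=x_i^{-d},\qquad w_i(t)=1+(w_i(0)-1)e^{-d\rho_it}. \tag{5.2}
$$

Its solutions thus continue along every path that avoids the discrete set of zeros of the $w_i$. The equilibria with all $x_i^d=1$ are attracting. They persist under small perturbations, and each attracts a neighbourhood independent of the perturbation (Appendix A). We call these equilibria and their continuations the *sinks*.

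**Lemma 5.2.** For every Lotka–Volterra model of order $d$ whose coefficients are sufficiently close to those of (5.1), each closed invariant set that meets $\mathbb T^N$ contains a sink.

The $\rho_i$ need not be distinct here, so the lemma also applies to the doubled model.

*Proof.* Otherwise, there are models converging to (5.1) with closed invariant sets $Z_k$ that contain no sink, although $Z_k^*=Z_k\cap\mathbb T^N\ne\emptyset$. Solutions starting in $Z_k^*$ remain there, because

$$
x_i(t)=x_i(0)\exp\int_0^t p_i(x)\,dt. \tag{5.3}
$$

We use the maximum norm and pass to subsequences as needed.

First, $R_k=\inf_{Z_k^*}\|x\|$ is bounded. Suppose that $R_k\to\infty$. Choose $x^k\in Z_k^*$ with $\|x^k\|\le2R_k$ such that $x^k/R_k$ converges. In the variables $\eta=x/R_k$ and $\tau=R_k^dt$, the models converge to $d\eta_i/d\tau=-\rho_i\eta_i^{d+1}$, whose solutions satisfy

$$
\eta_i(\tau)^d=\frac{\eta_i(0)^d}{1+d\rho_i\eta_i(0)^d\tau}.
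$$

Along a ray avoiding the finitely many poles, the limiting solution reaches norm less than $1/2$. By continuous dependence, $Z_k^*$ contains a point of norm less than $R_k$ for large $k$, a contradiction.

Fix $R>\max(2,\sup_kR_k)$. Now let $x^k$ minimize

$$
V(x)=\max_i|x_i^{-d}-1|
$$

on $Z_k^*\cap\{\|x\|\le R\}$. The minimum exists because the sublevel sets are compact. We claim that $V(x^k)\to0$.

Suppose instead that $V(x^k)\ge\varepsilon$, where $0<\varepsilon<1/2$, and that $x^k\to x^*$. By (5.2), the reference solution from $x^*$ can be continued along some path to a real time $T>0$ at which $|w_i(T)-1|<\varepsilon$ whenever $x_i^*\ne0$. For large $k$, continue the solution of the $k$-th model from $x^k$ along the same path, and call its end point $\hat x^k$.

If $x_i^*\ne0$, then $|(\hat x_i^k)^{-d}-1|<\varepsilon$ and $|\hat x_i^k|<2$ for large $k$. If $x_i^*=0$, then $x_i^k\to0$, and (5.3) gives $\hat x_i^k/x_i^k\to e^{\rho_iT}>1$. In this case, $\hat x_i^k\to0$ and, for large $k$,

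$$
|(\hat x_i^k)^{-d}-1|<|(x_i^k)^{-d}-1|.
$$

Hence $\|\hat x^k\|\le R$ and $V(\hat x^k)<V(x^k)$. This contradicts minimality and proves the claim.

For large $k$, the point $x^k$ is therefore attracted to a sink. That sink belongs to $Z_k$, a contradiction. ∎

From now on, fix $\rho_1,\dots,\rho_N\in(1,2)$ linearly independent over $\mathbb Q$, and let $a^0$ be the parameter vector of (5.1). For $a$ near $a^0$, each sink $q$ has coordinates $\xi$, ranging over a fixed polydisc $\Delta$, in which

$$
\dot\xi_i=\lambda_i(a)\xi_i,\qquad \lambda_i(a^0)=-d\rho_i.
$$

They are constructed in Appendix A and depend holomorphically on $a$. At $a^0$, the function $\xi_i$ depends only on $x_i$. If $C$ is autonomous, the $\xi_i$ with $i\in C$ vanish where $x_C=q_C$. We write

$$
W_J=\{\xi\in\Delta:\xi_i=0\text{ for }i\notin J\}.
$$

**Lemma 5.3.** Consider $\dot\xi_i=\mu_i\xi_i$, with $\operatorname{Re}\mu_i<0$, on a polydisc centred at 0. Let $Z$ be a forward invariant common zero set of holomorphic functions on the polydisc. Then $Z$ is defined by polynomials in each of which all monomials $\xi^k$ have the same weight $\langle k,\mu\rangle$.

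*Proof.* Expand a defining function as $h=\sum_\omega h_\omega$ according to weight. For each $c$, only finitely many monomials have weights with real part above $c$. In particular, each $h_\omega$ is a polynomial. For $\xi\in Z$, the absolutely convergent series $\sum_\omega h_\omega(\xi)e^{\omega t}$ vanishes for $t\ge0$.

If some coefficient is non-zero, let $c$ be the greatest real part of a weight with non-zero coefficient. Multiplying by $e^{-ct}$ shows that a non-zero finite trigonometric sum tends to 0, which is impossible. Thus every $h_\omega$ vanishes on $Z$. Conversely, $h$ vanishes wherever all the $h_\omega$ do. ∎

The next lemma detects an edge $j\to i$ by continuing solutions around a singularity of species $j$.

**Lemma 5.4.** Fix a sink and an edge $j\to i$. There are a point $b\in W_{\{j\}}\setminus\{0\}$, a neighbourhood $B$ of $b$, and a closed time path $\gamma$ with the following properties. For $a$ near $a^0$, continuation along $\gamma$ defines a map $\Phi_a:B\to\Delta$, holomorphic in $(\xi,a)$. The map $\Phi_{a^0}$ is the identity, and the $i$-th coordinate of $\Phi_a(b)$ is not identically zero in $a$.

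*Proof.* Take $b$ close to 0. For the reference solution from $b$, we have $w_l\equiv1$ for $l\ne j$, while $w_j$ has a simple zero $t_*$ by (5.2). Let $\gamma$ go from 0 to a small circle around $t_*$, avoiding the zeros of $w_j$, traverse the circle $d$ times, and return the same way.

For nearby initial points, $w_j$ has winding number $d$ along $\gamma$, and the other $w_l$ have winding number 0. Hence every $x_l=w_l^{-1/d}$ returns to its initial value. Thus $\Phi_{a^0}$ is the identity near $b$, and $\Phi_a$ is defined on a fixed smaller neighbourhood for nearby $a$.

Now add $\varepsilon x_j^d$ to $p_i$, as admissibility permits. The coordinates $x_l$, $l\ne i$, still return to their initial values, whereas

$$
\frac{d}{dt}\Big(e^{d\rho_it}(w_i-1)\Big)=-d\,\varepsilon\,e^{d\rho_it}\,\frac{w_i}{w_j}.
$$

For the solution from $b$, we have $w_i=1+O(\varepsilon)$ on $\gamma$. The increment of $w_i$ is therefore

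$$
-d\,\varepsilon\oint_\gamma\frac{e^{d\rho_it}}{w_j(t)}\,dt+O(\varepsilon^2),
$$

where $w_j$ is evaluated at $\varepsilon=0$. The integral is non-zero by the residue theorem.

Thus the end point differs from the starting point only in $x_i$, by an amount of exact order $\varepsilon$. At the starting point, $\xi_i=0$ and $\partial\xi_i/\partial x_i$ is bounded away from zero. Hence $\xi_i\ne0$ at the end point for small $\varepsilon\ne0$. ∎

We next choose one convenient parameter vector. Take a ball $U$ around $a^0$ so small that all these constructions apply, including Lemma 5.2 for the doubled model. We also require all principal minors of each Jacobian $\Phi_a'(b)$ to be non-zero on $U$. Choose a generic $a^\dagger\in U$ with the following properties.

* **(C1)** For any two sinks, possibly equal, with eigenvalues $\lambda,\lambda'$, we have $\langle k,\lambda\rangle+\langle k',\lambda'\rangle\ne0$ whenever $k,k'\in\mathbb Z^N$ and $k+k'\ne0$.
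* **(C2)** For every sink and every edge $j\to i$, the $i$-th coordinate of $\Phi_{a^\dagger}(b)$ is non-zero.
* **(C3)** If every species has a path to species 1, the map $(x_1,Dx_1,\dots,D^{N-1}x_1)$ has invertible differential at every sink.

These conditions and genericity exclude the zeros of countably many holomorphic functions on $U$. It suffices to check that none of these functions is identically zero. For (C1), evaluate at $a^0$. For (C2), use Lemma 5.4.

For (C3), choose a spanning tree directed towards species 1. Add $\varepsilon(x_j^d-1)$ to the reference polynomial $p_i$ for each tree edge $j\to i$, with $\varepsilon\ne0$ small. The sinks do not move. Their Jacobians have the distinct diagonal entries $-d\rho_i$, and non-zero off-diagonal entries exactly on the tree. The eigenvector for $-d\rho_j$ is supported on the path from $j$ to 1, and its entries on this path are successively non-zero. In the basis of eigenvectors, the differential in (C3) is therefore a Vandermonde matrix times an invertible diagonal matrix.

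**Remark 5.1.** Any generic $a$ is mapped to $a^\dagger$ by a field automorphism of $\mathbb C$. This automorphism carries invariant algebraic sets of the one model to those of the other, since invariance is a condition on ideals. It preserves irreducibility, dimension, equilibria and $\mathbb T^N$. It therefore suffices to prove Propositions 5.1, 5.2 and 5.4 for $a=a^\dagger$. In particular, the results do not require weak interactions.

### 5.2 Invariant varieties and changes of variables

**Proposition 5.1.** Let $a$ be generic. Every irreducible invariant variety $Z\subset\mathbb C^N$ that meets $\mathbb T^N$ has the form $\{x:x_C=q_C\}$, where $q\in\mathbb T^N$ is an equilibrium and $C$ is a possibly empty autonomous set. In particular, every active solution is Zariski dense.

*Proof.* Take $a=a^\dagger$, and put $k=\dim Z$. By Lemma 5.2, $Z$ contains a sink $q$. By (C1), distinct monomials in the coordinates at $q$ have distinct weights. Lemma 5.3 shows that $Z$ is a union of sets $W_J$ in this chart. As $Z$ has pure dimension, the maximal ones have $|J|=k$. Thus no point of $Z$ in the chart has more than $k$ non-zero coordinates.

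Fix such a $J$, and suppose that there is an edge $j\to i$ with $j\in J$ and $i\notin J$. The map $\Phi_a$ of Lemma 5.4 sends $W_J\cap B$ into $Z$. Its $J$-components form a local biholomorphism on $W_J$ at $b$, since the corresponding principal minor is non-zero. Its $i$-th component is non-zero near $b$ by (C2). Some image point therefore has $k+1$ non-zero coordinates, a contradiction.

Hence the complement $C$ of $J$ is autonomous. Near $q$, the $k$-dimensional affine space $\{x_C=q_C\}$ lies in $W_J\subset Z$, so it equals $Z$. If $Z$ is the closure of an active solution, then $C=\emptyset$. ∎

**Proposition 5.2.** Let $a$ be generic, and suppose that every species has a path to species 1. Two solutions in $\mathbb T^N$ with the same first component coincide.

*Proof.* Take $a=a^\dagger$. The pairs of initial states with the same output form the invariant algebraic set

$$
\mathcal R=\{(x,x'):(D^kx_1)(x)=(D^kx_1)(x')\text{ for all }k\ge0\}.
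$$

Let $Z$ be an irreducible component of $\mathcal R$ that meets $\mathbb T^{2N}$. By Lemma 5.2, it contains a pair of sinks $(q,q')$. Since $q_1=q_1'$, Lemma 5.1 gives $q=q'$. By (C3), $\mathcal R$ coincides with the diagonal near $(q,q)$. By irreducibility, $Z$ is contained in the diagonal. ∎

The next proposition restricts the changes of variables that relate our model to an arbitrary polynomial system.

**Proposition 5.3.** Let $a$ be generic, and let $F$ be a polynomial vector field on $\mathbb C^N$. Let $\phi_1,\dots,\phi_N$ be algebraically independent algebraic functions of $z\in\mathbb C^N$ whose derivatives along $F$ satisfy $\dot\phi=f(\phi)$. Assume that $\phi_j$ is a polynomial whenever $j$ has no outgoing edge.

Then every branch of $\phi$ is bounded near a general point of any irreducible hypersurface $H\subset\mathbb C^N$. If $H$ is not invariant under $F$, every branch is holomorphic there and takes values in $\mathbb T^N$.

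*Proof.* Near a general point of $H$, choose coordinates $(u,v)\in\mathbb C\times\mathbb C^{N-1}$ with $H=\{u=0\}$. If $H$ is not invariant, choose them so that $F=\partial/\partial u$. Branching and poles occur only on $H$ in this neighbourhood. Each branch is thus a Laurent series in some root of $u$, with finite principal part and coefficients holomorphic in $v$.

Suppose that

$$
\phi=u^{-\mu}\eta(v)+\text{terms of higher order},\qquad \mu>0,\quad \eta\not\equiv0.
$$

By Lemma 5.1, the vector $f(\phi)$ has order exactly $-(d+1)\mu$. If $H$ is invariant, differentiation along $F$ does not lower the order, a contradiction. Hence $F=\partial/\partial u$, and comparison of orders gives $\mu=1/d$.

If a non-zero series $G$ of this type satisfies $\partial_uG=(c(v)u^{-1}+\cdots)G$, then $c$ equals the order of $G$ and is rational. We apply this first to $G=\phi_l$. We then apply it to the Jacobian determinant $G=\det(\partial\phi/\partial(u,v))$, which is non-zero by algebraic independence and satisfies Liouville's equation $\partial_uG=(\operatorname{div}f)(\phi)\,G$. Fixing $v$ with $\eta=\eta(v)\ne0$, we obtain

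$$
\bar p_l(\eta)\in\mathbb Q\quad(1\le l\le N),\qquad 
\sum_l\eta_l\frac{\partial\bar p_l}{\partial x_l}(\eta)\in\mathbb Q. \tag{5.4}
$$

These are linear equations for $a$ over $\mathbb Q(\eta)$. This field has transcendence degree at most $|I|$, where $I$ is the support of $\eta$. The equations for $\bar p_l$, $l\in I$, are independent. We find one more.

Take $j\in I$. Since $\phi_j$ has a pole, there is an edge $j\to i$. If $i\notin I$, the equation for $\bar p_i$ is independent of the preceding ones, because it contains the coefficient of $x_j^d$ in $p_i$. If $i\in I$, consider the coefficients of $x_i^d$ and $x_j^d$ in $p_i$. They enter $\bar p_i(\eta)$ with factors $(\eta_i^d,\eta_j^d)$, and the last sum in (5.4) with factors $(d\,\eta_i^d,0)$. They enter none of the other equations. Hence the last equation is independent of those indexed by $I$.

In both cases, we have $|I|+1$ independent equations, contrary to Lemma 5.1. Thus $\phi$ is bounded.

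Finally, suppose that $F=\partial/\partial u$. A least non-integer exponent $\beta$ in $\phi$ would produce the exponent $\beta-1$ in $\partial_u\phi$, and this exponent cannot occur in $f(\phi)$. So $\phi$ is holomorphic. By (5.3), no $\phi_l$ vanishes identically on $H$. ∎

**Proposition 5.4.** Let $a$ be generic, let $N\ge2$, and suppose that the graph is strongly connected. An irreducible invariant variety $Z$ of the doubled model whose two projections are dominant is either the diagonal or $\mathbb C^{2N}$.

*Proof.* Take $a=a^\dagger$, and suppose first that $\dim Z>N$. By dominance, $Z$ meets $\mathbb T^{2N}$, so it contains a pair of sinks. By Lemma 5.3 and (C1), it is defined in their coordinates $(\xi,\xi')$ by polynomials that are homogeneous in each pair $(\xi_j,\xi_j')$. Let $Y\subset\mathbb C^{2N}$ be the zero set of these polynomials.

Scaling the other pairs to zero shows that $Y$ contains its projection to the $j$-th coordinate plane. This projection is therefore the intersection of $Y$ with the plane. If all $N$ projections were proper subsets of their planes, we would have $\dim Y\le N$. Hence $Z$ contains $W_{\{j\}}\times W'_{\{j\}}$ for some $j$, where $W'$ refers to the second chart. Each factor contains a non-constant solution in $\mathbb T^N$ and is Zariski dense by Proposition 5.1. Thus $Z=\mathbb C^{2N}$.

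Now suppose that $\dim Z=N$. Then $Z$ defines an algebraic function $x'=\phi(x)$, to which Proposition 5.3 applies with $F=f$. By Proposition 5.1, no invariant hypersurface meets $\mathbb T^N$. Thus $\phi$ has no branching, zeros or poles along any hypersurface of $\mathbb T^N$.

We use purity of the branch locus [15]: a finite normal cover of a smooth complex variety that is unramified in codimension one is unramified everywhere. Since $\pi_1(\mathbb T^N)=\mathbb Z^N$, it follows that $\phi$ is rational in $x_1^{1/k},\dots,x_N^{1/k}$ for some $k$. Its components have neither zeros nor poles on the torus with these coordinates, so they are monomials:

$$
\phi_i=c_i\prod_jx_j^{\alpha_{ij}},\qquad \alpha_{ij}\in\mathbb Q.
$$

Boundedness along the coordinate hyperplanes gives $\alpha_{ij}\ge0$. Exchanging $x$ and $x'$ shows that the matrix $(\alpha_{ij})$ has a non-negative inverse. It therefore has exactly one non-zero entry in each row and column. Thus $\phi_i=c_ix_{\pi(i)}^{\alpha_i}$ with $\alpha_i>0$ and $\pi$ a permutation.

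Taking logarithmic derivatives gives $p_i(\phi)=\alpha_ip_{\pi(i)}(x)$. The constant terms of the $p_i$ are linearly independent over $\mathbb Q$, so $\pi(i)=i$ and $\alpha_i=1$. The coefficient of $x_i$ then gives $c_i=1$. Hence $Z$ is the diagonal. ∎

### 5.3 Main theorems

We first compare the true model with arbitrary polynomial state-space models.

**Theorem 5.1.** Let (2.1) be admissible with generic parameters. Let $x(t)$ be any active solution, observed under scheme (I) or (II).

1. The functions $x_1(t),\dots,x_N(t)$ are algebraically independent over $\mathbb C$. Each is a rational function of $y(t)$ and its derivatives.
2. Let $z(t)$ solve a polynomial system $\dot z=F(z)$ on $\mathbb C^M$, and suppose that $h(z(t))=y(t)$. Here $h$ is a polynomial under (I) and a rational function under (II). Then $M\ge N$. If $M=N$, then $x(t)=\phi(z(t))$ for a polynomial map $\phi$ with
$$
d\cdot\deg\phi\le\deg F-1.
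$$
In particular, $\phi$ is an affine isomorphism when $M=N$ and $\deg F\le d+1$.

*Proof.* Algebraic independence follows from Proposition 5.1.

We claim that the functions $g,Dg,D^2g,\dots$ separate the points of a dense Zariski open set. Under (I), this is Proposition 5.2. Under (II), consider the pairs at which the denominator of $g$ is non-zero and all the $D^kg$ agree. The Zariski closure of this set is invariant, and it is proper because $g$ is non-constant. By Proposition 5.4, each of its components other than the diagonal has a non-dominant projection. Removing the closures of these finitely many projections and the zeros of the denominator proves the claim.

By Noetherianity, finitely many of the $D^kg$ already separate these points. In characteristic zero, a generically injective rational map is birational onto its image. Hence

$$
\mathbb C(x)=\mathbb C(g,Dg,D^2g,\dots).
$$

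The resulting identities can be evaluated along the Zariski dense solution $x(t)$. This proves item 1.

The derivatives of $y$ belong to $\mathbb C(z(t))$, so $\mathbb C(x(t))\subset\mathbb C(z(t))$. Comparing transcendence degrees gives $M\ge N$. If $M=N$, the $z_i(t)$ are algebraically independent. Thus $x=\phi(z)$ for a dominant rational map satisfying $\dot\phi=f(\phi)$ identically.

Under (II), every species has an outgoing edge. Under (I), only species 1 can fail to have one, and $\phi_1=h$ is a polynomial. Proposition 5.3 therefore shows that $\phi$ has no pole along any hypersurface, so it is polynomial.

Put $\mu=\deg\phi$. By Lemma 5.1, $f(\phi)$ has degree $(d+1)\mu$, whereas $\dot\phi$ has degree at most $\mu+\deg F-1$. This gives the inequality. If $\deg F\le d+1$, then $\phi$ is affine and dominant, hence invertible. ∎

We can now describe the parameter variety.

**Theorem 5.2.** Let (2.1) be admissible with generic parameters. Let $x(t)$ be any active solution, observed under scheme (I) or (II). Suppose that a solution $z(t)$ of a Lotka–Volterra model of order $d$ with $M\le N$ species satisfies $h(z(t))=y(t)$. Here $h=z_1$ under (I), and $h$ is any rational function under (II). The monomials and the complex parameters of this model are arbitrary.

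Then $M=N$. The competing model and its solution are obtained from (2.1) and $x(t)$ by an elementary substitution $\psi$, and $h\circ\psi=g$.

Under (I), the parameter variety is exactly the output of Algorithm 3.1. It is the disjoint union of

$$
(N-1)!\,(d+1)^{\sigma}
$$

free orbits of the scaling group $\mathbb T^{N-1}$, where $\sigma$ is the number of sources other than species 1.

*Proof.* By Theorem 5.1, $M=N$ and $z(t)=\psi(x(t))$ for an affine isomorphism $\psi$. Since $x(t)$ is Zariski dense, $\psi$ transforms the one vector field into the other, and $h\circ\psi=g$.

The hyperplanes $\{z_k=0\}$ are invariant for the competing model. Hence each $\{\psi_k=0\}$ is invariant for (2.1). If it does not meet $\mathbb T^N$, it is a coordinate hyperplane. Otherwise, Proposition 5.1 shows that it is $\{x_i=q_i\}$, where $i$ is a source and $p_i(q_i)=0$. Since $\psi$ is invertible, different components involve different variables. Thus $\psi$ is elementary.

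Conversely, under (I), every elementary substitution with $z_1=x_1$ reproduces the data. For a source $i$, the polynomial $f_i$ has $d+1$ distinct roots, since this holds at $a^0$ and hence for generic $a$. This gives the stated number of choices of permutations and shifts.

It remains to show that different substitutions give different parameter vectors. If $\psi$ and $\psi'$ give the same one, then $\psi^{-1}\psi'$ maps solutions of (2.1) to solutions with the same first component. By Proposition 5.2, it is the identity on a dense open set. Hence $\psi=\psi'$. ∎

Algebraic independence of the parameters can be replaced by a Zariski open condition.

**Corollary 5.1.** Fix an admissible model and an observation scheme. Under (II), also fix a bound on the degrees of the numerators and denominators of $g$ and $h$. There is a non-zero polynomial $\delta\in\mathbb Z[a]$ such that the conclusions of Theorem 5.2 hold for every $a$ with $\delta(a)\ne0$ and every active solution.

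*Proof.* After denominators are cleared, equality of two outputs is equivalent to the vanishing of all Taylor coefficients of one analytic function. These coefficients are polynomials over $\mathbb Q$ in the parameters, the initial states and the coefficients of $g$ and $h$. By Noetherianity, finitely many of them suffice. The same applies to the identical vanishing of a denominator along a solution.

Activity of the initial state and non-constancy of $g$ are constructible conditions. So are the conditions that a substitution is elementary and relates the two models, initial states and outputs. The count of orbits follows from two further statements of this kind: the roots of $f_i$ are distinct for each source, and different substitutions give different parameters.

The conclusions, including their quantification over all initial states and competitors, are therefore expressed by a first-order formula in $a$ over $\mathbb Q$. By Chevalley's theorem, this formula defines a constructible set over $\mathbb Q$. It contains the generic vectors, so it contains a set $\{\delta\ne0\}$. ∎

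Finally, we pass from the curve $y(t)$ to finitely many samples.

**Corollary 5.2.** Under scheme (I), let $a$ be real with $\delta(a)\ne0$, and fix a real active solution on $[T_0,T_1]$. Put

$$
L=N\binom{N+d}{d}+N+1,
$$

which equals $(N+1)^2$ for $d=1$. For almost every $(t_1,\dots,t_L)\in[T_0,T_1]^L$, the following holds. Every real solution on $[T_0,T_1]$ of the full $N$-species model of order $d$ with real parameters that satisfies $z_1(t_l)=y(t_l)$ for all $l$ arises, together with its parameters, from an elementary substitution.

*Proof.* The parameters and initial states for which the solution exists on $[T_0,T_1]$ form an open set $\Omega\subset\mathbb R^{L-1}$. The function $\beta(\omega,t)=z_1(t;\omega)-y(t)$ is analytic for $\omega\in\Omega$.

If $\beta(\omega,\cdot)\not\equiv0$, each of its zeros is a simple zero of $\partial_t^m\beta(\omega,\cdot)$ for some $m\ge0$. By the implicit function theorem, all such pairs $(\omega,t)$ lie on countably many smooth graphs $t=\tau(\omega)$. The $L$-tuples of times at which a different output agrees with $y$ thus lie in countably many smooth images of open subsets of $\mathbb R^{L-1}$. They form a null set. For every other tuple, agreement at the samples implies $z_1\equiv y$, and Corollary 5.1 applies. ∎

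## 6. Conclusion

In this study, we described the parameter variety of generic admissible Lotka–Volterra models with any number of species that influence the observed one. For every active solution, it is a finite union of scaling orbits that can be read off from the model. For strongly connected communities with at least two species, any non-constant rational measurement carries the same information. The qualitatively different models of Section 1 therefore reflect an exceptional choice of parameters, and hidden sources cause the only generic ambiguity beyond labels and units.

Three limitations remain. The polynomial $\delta$ has not been computed explicitly. Competing models with more than $N$ species have not been classified. The data are assumed to be exact, and close numerical fits by structurally different models are known to occur [1]. Estimating how much noise the identification tolerates is a natural next problem.

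## Appendix A. Linearizing coordinates at a sink

At a sink of (5.1), the Jacobian is $\operatorname{diag}(-d\rho_i)$. By the implicit function theorem, the sink continues to an equilibrium $q$ that depends holomorphically on the coefficients. Fix $0<\kappa<d\min_i\rho_i$. On a Euclidean ball of fixed small radius around $q$, all sufficiently close models satisfy $\frac{d}{dt}|x-q|^2\le-2\kappa|x-q|^2$ for real $t$. Hence

$$
|x(t)-q|\le e^{-\kappa t}|x(0)-q|,\qquad t\ge0.
$$

This is the uniform attraction used in Lemma 5.2.

Now let the $\rho_i\in(1,2)$ be distinct, and take $\kappa=d$. The eigenvalues $\lambda_i$ are simple and holomorphic in $a$. Choose holomorphic left eigenvectors $\ell_i$ that equal the coordinate forms at $a^0$. Near $a^0$, we have $-\operatorname{Re}\lambda_i\le2d-\varepsilon_0$ for a fixed $\varepsilon_0>0$. Poincaré's linearizing coordinates are then given by

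$$
\xi_i(x(0))=\lim_{t\to\infty}e^{-\lambda_it}\,\ell_i(x(t)-q).
$$

Indeed, the time derivative of the expression under the limit is $O(e^{-\varepsilon_0t}|x(0)-q|^2)$, uniformly in $a$. The limit is therefore holomorphic in $(x(0),a)$, and

$$
\xi_i=\ell_i(x-q)+O(|x-q|^2),\qquad D\xi_i=\lambda_i\xi_i.
$$

The inverse function theorem gives a chart on a fixed polydisc $\Delta$, with image in $\mathbb T^N$. At $a^0$, the formula shows that $\xi_i$ depends only on $x_i$.

If $C$ is autonomous, the Jacobian is block triangular. By continuity, its $C$-block has the eigenvalues $\lambda_i$, $i\in C$, and the corresponding $\ell_i$ involve only $x_C$. A solution with $x_C(0)=q_C$ keeps these values. Hence $\xi_i$ vanishes on $\{x_C=q_C\}$ for $i\in C$.

## References

1. Calleja-Solanas, V., Lamata-Otín, S., Gómez-Ambrosi, C., Gómez-Gardeñes, J. & Meloni, S. (2026) Higher-order interactions in ecology can be hidden in plain sight. arXiv:2605.06301.
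2. Coutinho, S. C. & Pereira, J. V. (2006) On the density of algebraic foliations without algebraic invariant sets. *J. Reine Angew. Math.*, 594, 117–135.
3. Dong, R., Goodbrake, C., Harrington, H. A. & Pogudin, G. (2023) Differential elimination for dynamical models via projections with applications to structural identifiability. *SIAM J. Appl. Algebra Geom.*, 7, 194–235.
4. Duan, Y., Eagles, C. & Jimenez, L. (2025) Algebraic independence of solutions to multiple Lotka–Volterra systems. Preprint.
5. Duan, Y. & Nagloo, J. (2025) Algebraic independence of the solutions of the classical Lotka–Volterra system. Preprint.
6. Hong, H., Ovchinnikov, A., Pogudin, G. & Yap, C. (2020) Global identifiability of differential models. *Comm. Pure Appl. Math.*, 73, 1831–1879.
7. Jaoui, R. (2023) On the density of strongly minimal algebraic vector fields. Preprint.
8. Jouanolou, J.-P. (1979) *Équations de Pfaff algébriques*. Lecture Notes in Mathematics, 708. Springer.
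9. Komatsu, M. & Yaguchi, T. (2020) Method for estimating hidden structures determined by unidentifiable state-space models and time-series data based on the Gröbner basis. arXiv:2012.11906.
10. Ljung, L. & Glad, T. (1994) On global identifiability for arbitrary model parametrizations. *Automatica*, 30, 265–276.
11. Remien, C. H., Eckwright, M. J. & Ridenhour, B. J. (2021) Structural identifiability of the generalized Lotka–Volterra model for microbiome studies. *R. Soc. Open Sci.*, 8, 201378.
12. Sontag, E. D. (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 553–583.
13. Takens, F. (1981) Detecting strange attractors in turbulence. *Dynamical Systems and Turbulence*, Lecture Notes in Mathematics, 898. Springer, 366–381.
14. Yoshida, H. (1983) Necessary condition for the existence of algebraic first integrals, I and II. *Celestial Mech.*, 31, 363–399.
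15. Zariski, O. (1958) On the purity of the branch locus of algebraic functions. *Proc. Natl. Acad. Sci. USA*, 44, 791–796.
16. Ziglin, S. L. (1982) Self-intersection of the complex separatrices and the nonexistence of the integrals in the Hamiltonian systems with one-and-half degrees of freedom. *J. Appl. Math. Mech.*, 45, 411–413.
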